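\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{\rm\bf Theorem}[section]
\newtheorem{prop}[thm]{\rm\bf Proposition}
\newtheorem{lem}[thm]{\rm\bf Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{\rm\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Critical time and minimum energy of exact null-controllability for linear retarded systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the critical time of exact null-controllability in $\R^n\times L^2$ for linear retarded systems with finitely many arbitrary point-wise delays, a piecewise analytic distributed delay and any number of inputs. It is given by the degrees of minors of explicit block Toeplitz matrices.
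For spectrally controllable systems with $n$ equations, $m$ independent inputs and only point-wise delays, all at most $1$, the critical time does not exceed $(n-m+1)(n-m+2)/2$. This bound is attained with one delay. Thus a scalar control may need time $n(n+1)/2$ rather than $n$.
If a null-controllable system of our class is not null-controllable at the critical time itself, then the worst-case minimum energy at distance $\varepsilon$ from this time grows like $\varepsilon^{1/2-\kappa}$ with an integer $\kappa\ge1$, and the rescaled optimal controls tend to multiples of a Legendre polynomial. For one input we determine when this happens and show that then $\kappa=n$.
\end{abstract}

\section{Introduction}

This paper deals with retarded control systems
\begin{equation}\label{sys}
\dot x(t)=\sum_{k=0}^N A_kx(t-r_k)+\int_0^1K(\theta)x(t-\theta)\dd\theta+Bu(t),\quad t\ge0,
\end{equation}
with real coefficients, where $x(t)\in\R^n$, $u(t)\in\R^m$, $\rank B=m$ and $0=r_0<r_1<\ldots<r_N=1$. The delays need not be commensurate, and some $A_k$ may vanish. The kernel $K$ is zero outside $[0,1]$ and \emph{piecewise analytic}: on each $(r_{k-1},r_k)$ it agrees with a function analytic near $[r_{k-1},r_k]$. These assumptions hold throughout. Point-wise delays correspond to $K=0$.

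A control $u\in L^2_{loc}$ and an initial state
$$
x(0)=y,\quad x(t)=x_0(t),\ t\in[-1,0),\qquad (y,x_0)\in M^2=\R^n\times L^2(-1,0;\R^n),
$$
determine a unique solution, which is locally in $W^{1,2}$ for $t\ge0$ \cite{Del}. For $T\ge1$ we call $u\in L^2(0,T)$ \emph{admissible} if $x\equiv0$ on $[T-1,T]$. Admissible controls are extended by zero, so that $x$ vanishes for all $t\ge T-1$. Let $\cN_T$ be the space of states that have an admissible control, and let $\widehat u_T(t;y,x_0)$ be the admissible control of least $L^2$ norm (energy). The system is \emph{exactly null-controllable at time $T$} if $\cN_T=M^2$. The infimum of such $T$ is the \emph{critical time}. Our aim is to find this time and the behavior of $\widehat u_T$ near it.

A necessary condition for null-controllability is spectral controllability:
\begin{equation}\label{spec}
\rank(\Delta(\lambda),B)=n\ \mbox{ for all }\lambda\in\mathbb C,
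\end{equation}
where $\Delta(\lambda)=\lambda I-\sum_kA_k\e^{-\lambda r_k}-\int_0^1K(\theta)\e^{-\lambda\theta}\dd\theta$.
Its sufficiency was studied by Jacobs and Langenhop \cite{JL}, Marchenko \cite{Mar} and Salamon \cite{Sal}. It was proved by Colonius \cite{Col} for one delay and by Olbrot and Pandolfi \cite{OP} for a wider class of systems; see also \cite{BRS}.

Less is known about the time. For exactly controllable systems of neutral type with one delay in the derivative, the critical time is a controllability index \cite{RS,RSB}. For exact and approximate controllability of difference equations it is at most $n$ \cite{CFMS}. Our starting point is the paper of Barkhayev \cite{Bar}. It shows that under (\ref{spec}) the single-input system $\dot x(t)=A_1x(t-1)+bu(t)$ is null-controllable exactly for $T>n$. It also computes the optimal controls of this system and of scalar equations, and gives the bound $\|\widehat u_{1+\varepsilon}\|=O(\varepsilon^{-1/2})$ for the simplest scalar equation. None of these times exceeds $n$. We know of no earlier determination of the critical time for general retarded systems, even for $\dot x(t)=A_0x(t)+A_1x(t-1)+bu(t)$.

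To state the answer, we introduce a variable $z$ and put
\begin{equation}\label{H}
H_0=\sum_{k=0}^NA_kz^{r_k},\qquad
H_l=\sum_{k=0}^N\big(K^{(l-1)}(r_k+0)-K^{(l-1)}(r_k-0)\big)z^{r_k},\quad l\ge1 .
\end{equation}
We associate with (\ref{sys}) the discrete system
\begin{equation}\label{disc}
\xi_{i+1}=\sum_{l=0}^iH_l\,\xi_{i-l}+Bu_i,\quad i\ge0 .
\end{equation}
Let $d=n-m$, and let $C$ be a real $d\times n$ matrix with $\ker C={\rm Im}\,B$. After the controls are eliminated, the first $j$ steps of (\ref{disc}) read $M_j\,{\rm col}(\xi_1,\ldots,\xi_j)=L_j\xi_0$, where
$$
M_j=\begin{pmatrix}C&&&\\-CH_0&C&&\\ \vdots&\ddots&\ddots&\\-CH_{j-2}&\ldots&-CH_0&C\end{pmatrix},\qquad
L_j=\begin{pmatrix}CH_0\\CH_1\\ \vdots\\CH_{j-1}\end{pmatrix}.
$$
Write $\mu_i(M)$ for the largest exponent of $z$ in the minors of order $i$ of a matrix $M$, with $\mu_0=0$. Define
\begin{equation}\label{Tstar}
p_j=\max_{f}\mu_{jd}(M_j,f)-\mu_{jd}(M_j),\qquad p=\sup_{j\ge1}p_j,\qquad T_*=1+p,
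\end{equation}
where $f$ runs over the columns of $L_j$; for $d=0$ we put $p_j=0$. By Cramer's rule, $z^{p_j}$ is the order, as $z\to+\infty$, of the overshoot that (\ref{disc}) cannot avoid in $j$ steps.

Our main result is that \emph{(\ref{sys}) is exactly null-controllable at some time if and only if (\ref{spec}) holds and $T_*<\infty$, and that the critical time is then $T_*$} (Theorem~\ref{main}). In this case the supremum in (\ref{Tstar}) is attained, and we give a stopping rule for $j$. If such a system is not null-controllable at $T_*$ itself, then for an integer $\kappa\ge1$ and a nonzero bounded operator $\Lambda:M^2\to\R^m$ we have
$$
\lim_{\varepsilon\to0}\varepsilon^{\kappa-1/2}\,\|\widehat u_{T_*+\varepsilon}(\cdot\,;y,x_0)\|=\frac{(2\kappa-1)!}{(\kappa-1)!\sqrt{2\kappa-1}}\,|\Lambda(y,x_0)| .
$$
For $m=1$ we decide from the coefficients whether $T_*$ is attained, and we show that otherwise $\kappa=n$ (Theorem~\ref{single}).

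For spectrally controllable systems with point-wise delays we prove the sharp bound $T_*\le(d+1)(d+2)/2$ (Theorems~\ref{bound} and~\ref{sharp}). If moreover $\det A_N\ne0$, then (\ref{Tstar}) reduces to
\begin{equation}\label{closed}
T_*=n+\mu_{n-1}(R)-\mu_n(R),\qquad R=(B,H_0B,\ldots,H_0^{n-1}B).
\end{equation}
For instance, the system of three equations
\begin{equation}\label{six}
\begin{array}{l}
\dot x_1(t)=x_1(t-1)+u(t),\\
\dot x_2(t)=x_2(t-1)+x_1(t),\\
\dot x_3(t)=x_3(t-1)+x_2(t)+x_1(t-1)
\end{array}
\end{equation}
is exactly null-controllable at time $T$ if and only if $T\ge6$. With a distributed delay there is no bound in terms of $n$ (Proposition~\ref{distr}). Neutral systems are not treated here, and for $m>1$ we do not express $\kappa$ through the coefficients.

Section~2 shows that $T_*$ is the first time at which $\cN_T$ has finite codimension. Section~3 removes the remaining finite-dimensional obstruction and finds the asymptotics of the optimal controls. Section~4 studies the possible values of $T_*$.

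\section{Admissible controls and the critical time}

If $d=0$, then $\cN_1=\{y=0\}$ and Theorem~\ref{codim} below is obvious. So in the proofs of this section $d\ge1$. We begin with an example that shows the obstruction.

\paragraph{A system of two equations.}
Let $0\le r<1$ and
\begin{equation}\label{two}
\dot x_1(t)=u(t),\qquad \dot x_2(t)=x_1(t-r)+x_2(t-1).
\end{equation}
Suppose that $x$ vanishes for $t\ge\tau$, where $1\le\tau<2-r$. The second equation gives $x_2(t)=0$ for $t>\tau-1+r$. Using it again, we get $x_2(t-1)=-x_1(t-r)$ for $t>\tau-1+r$. Since $\tau-1+r<1$, the initial function of $x_2$ must be in $W^{1,2}$ near $0$. So the critical time is at least $3-r$.

In general, differentiation produces a chain of such relations, as in Silverman's inversion algorithm \cite{Sil}. We show that $p$ measures how far into the past they reach. Then we show that, up to finitely many conditions, there is no other obstruction.

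\paragraph{Convolution notation.}
As is usual in the algebraic theory of delay systems \cite{Kam}, we write convolution as a product. We use distributions on $\R$ with support bounded \emph{above}. They form a commutative algebra. Put
$$
z^r=\delta_r,\qquad s=\delta_0',\qquad J=s^{-1}=-\mathbf 1_{(-\infty,0)},\qquad \deg f=\sup\supp f,
$$
with $\deg0=-\infty$. Thus $z^r$ is the delay by $r$, and $Jf(t)=-\int_t^\infty f$. The degree of a matrix is the largest degree of its entries. We have $\deg fg\le\deg f+\deg g$ and $\deg Jf=\deg f$.

Let $\cM$ be the subalgebra of locally finite measures. If $h\in\cM$ has degree at most $0$ and no atom at $0$, then $1-h$ has an inverse of degree $0$ in $\cM$. Indeed, for each $a>0$ we have $\int_{[-a,0]}\e^{\sigma t}\dd|h|<1$ for large $\sigma$, so $\sum h^i$ converges in variation on $[-a,0]$.

Let $\F\subset\cM$ consist of the sums $\sum c_\gamma z^\gamma$ with finitely many terms above each level. The geometric series shows that $\F$ is a field, and $\deg fg=\deg f+\deg g$ in $\F$.

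Finally, let $\cP\subset\cM$ consist of the sums $a+g$, where $a\in\F$ and $g$ is a piecewise analytic function with locally finitely many pieces. This is an algebra containing $J$. Indeed, the convolution of two analytic pieces is, on each of finitely many intervals, an integral of an analytic function between limits affine in $t$.

\begin{lem}\label{expand}
For $f\in\cP$ there are unique $[f]_i\in\F$, $i\ge0$, such that
$f-\sum_{i<j}[f]_iJ^i\in J^j\cP$ for all $j$. Moreover, $\deg f=\max_i\deg[f]_i$.
\end{lem}
\begin{proof}
If $f=a+g$ as above, then $f=a+J(sg)$ with $sg\in\cP$, and we iterate. So $[f]_0=a$, and for $i\ge1$ the atoms of $[f]_i$ are the jumps of $g^{(i-1)}$. Uniqueness holds because elements of $J\cP$ have no atoms. Clearly $\deg[f]_i\le\deg f$. If $f\ne0$ has no atom at $\gamma=\deg f$, then $g$ vanishes to the right of $\gamma$ and is a nonzero analytic function immediately to the left. Hence some derivative of $g$ jumps at $\gamma$.
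\end{proof}

These expansions multiply as power series in $J$. The matrix $A=\sum_kA_kz^{r_k}+K$ has entries in $\cP$, degree at most $1$, and coefficients $[A]_l=H_l$. Extend a solution of (\ref{sys}) with an admissible control by zero to $t<-1$. The equation, with the control eliminated, then becomes
\begin{equation}\label{traj}
\deg\, C(s-A)x\le0 .
\end{equation}

\paragraph{The discrete system.}
From now on (\ref{disc}) is considered over $\F$.

\begin{lem}\label{cramer}
Let $M$ be a matrix over $\F$ with $i$ linearly independent rows, and let $Q$ be an $i\times i$ submatrix with $\deg\det Q=\mu_i(M)$. Then $\deg Q^{-1}M\le0$. For a column $f$, the least degree of a solution of $M\xi=f$ is
$$\deg Q^{-1}f=\mu'-\mu_i(M),$$
where $\mu'$ is the largest degree of a maximal minor of $(M,f)$ containing $f$.
\end{lem}
\begin{proof}
Cramer's rule gives $\deg Q^{-1}M\le0$ and $\deg Q^{-1}f\le\mu'-\mu_i(M)$. The column $Q^{-1}f$, completed by zeros, is a solution. For any solution $\xi$, substitution of $f=M\xi$ into the minors gives $\mu'\le\mu_i(M)+\deg\xi$.
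\end{proof}

For $M=M_j$ this gives $p_j=\max(0,\deg Q^{-1}L_j)$. We obtain two facts.
\begin{itemize}
\item[(A)] $p_j$ is the least number $\tau\ge0$ such that every $\xi_0\in\F^n$ with $\deg\xi_0\le0$ starts a trajectory of (\ref{disc}) with $\deg\xi_i\le\tau$, $i=\overline{1,j}$. In particular, $p_j$ is nondecreasing.
\item[(B)] If $p_j>0$, some row $\chi$ of $Q^{-1}$ satisfies $\deg\chi M_j\le0$ and $\deg\chi L_j=p_j$.
\end{itemize}

\paragraph{Systems of the general form.}
We first prove the lower bound.

\begin{prop}\label{nec}
If $\tau\ge0$ and $\cN_{1+\tau}$ has finite codimension in $M^2$, then $p\le\tau$.
\end{prop}
\begin{proof}
By (B), it suffices to prove the following claim by induction on $j$: if a row $\chi=(\chi_0,\ldots,\chi_{j-1})$, $\chi_i\in\F^{1\times d}$, satisfies $\deg\chi M_j\le0$, then $\deg\chi\le\tau$ and $\deg\chi L_j\le\tau$.

Put $\psi_i=\chi_iC$ for $0\le i<j$ and $\psi_i=0$ otherwise. Since $C$ is constant of rank $d$, we have $\deg\psi_i=\deg\chi_i$. Let
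$$
q_i=\psi_{i-1}-\sum_{l\ge0}\psi_{i+l}H_l,\quad i=\overline{0,j}.
$$
Then $\chi M_j=(q_1,\ldots,q_j)$ and $\chi L_j=-q_0$.

If $j=1$, then $\psi_0=q_1$, so $\deg\chi\le0\le\tau$. If $j>1$, the row $\chi'=(\chi_1,\ldots,\chi_{j-1})$ satisfies
$$\chi'M_{j-1}=(q_2,\ldots,q_j),\qquad \chi'L_{j-1}=\psi_0-q_1 .$$
The induction hypothesis gives $\deg\chi'\le\tau$ and $\deg\psi_0\le\tau$. So $\deg\chi\le\tau$ in both cases.

It remains to bound $\deg q_0$. Lemma~\ref{expand}, applied to $A$, gives
$$
\sum_{i=0}^{j-1}\chi_is^i\,C(s-A)=\sum_{i=0}^jq_is^i+Jh
$$
with a row $h$ over $\cP$. Apply this identity to any trajectory $x$ of (\ref{sys}) that vanishes for $t\ge\tau$. By (\ref{traj}) the left side has degree at most $\tau$. So do the terms $q_is^ix$ with $i\ge1$. Therefore $q_0x=-Jhx$ on $(\tau,\infty)$, and $Jhx\in W^{1,2}_{loc}(\R)$.

Suppose that $\gamma=\deg q_0>\tau$. Write $q_0=cz^\gamma+q'$ with a real row $c\ne0$ and $\deg q'\le\gamma-\eta$, where $0<\eta<\min(1,\gamma-\tau)$. On $(\gamma-\eta,\gamma)$ the function $q'x$ is a finite sum of shifts of $x$ taken at positive times, so it is in $W^{1,2}$. Hence $cx_0\in W^{1,2}(-\eta,0)$ for every $(y,x_0)\in\cN_{1+\tau}$. The states with this property form a subspace of infinite codimension, a contradiction.
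\end{proof}

The same proof gives $p\le\tau$ if we only assume that all continuous initial functions are null-controllable at time $1+\tau$.

To construct admissible controls, put
$$P=C(I-JA),\qquad F=CA .$$
Since $[P]_0=C$, the matrix $P$ has a nonzero minor of order $d$. Choose a $d\times d$ submatrix $Q$ of $P$ for which $\alpha=\deg\det Q$ is largest. Set $g=z^{-\alpha}\det Q$ and $G=z^{-\alpha}\adj Q$. The nonzero entries of $(\adj Q)P$ are maximal minors of $P$ up to sign, so
\begin{equation}\label{G}
QG=gI,\qquad \deg g=0,\qquad \deg GP\le0 .
\end{equation}
By Lemma~\ref{expand} there are a first index $\nu$ with $\deg[g]_\nu=0$ and an index $\nu'$ with $\deg[GF]_{\nu'}=\deg GF$. This is the only place where we need analyticity rather than piecewise smoothness. Fix $\delta>0$ such that $\deg[g]_i\le-\delta$ for $i<\nu$.

\begin{prop}\label{suf}
Suppose that
\begin{equation}\label{stop}
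j>\nu'\quad\mbox{and}\quad j\ge\nu\,\lceil(1+p_j)/\delta\rceil .
\end{equation}
Then $\cN_{1+p_j}$ is closed and has finite codimension, and $p=p_j$.
\end{prop}
\begin{proof}
Write $\tau=p_j$ and $l=\lceil(1+\tau)/\delta\rceil$. We first construct an $n\times n$ matrix $Y$ over $\cM$ such that
\begin{equation}\label{Y}
\deg Y\le\tau,\qquad \deg(PY-F)\le0 .
\end{equation}

By (A), there are $n\times n$ matrices $\Xi_1,\ldots,\Xi_j$ over $\F$, of degree at most $\tau$, with $M_j\,{\rm col}(\Xi_1,\ldots,\Xi_j)=L_j$. For $Y_0=\sum_{i<j}\Xi_{i+1}J^i$ this says that $[PY_0]_i=[F]_i$ for $i<j$. Hence
$$
PY_0=F+J^jE
$$
with $E$ over $\cP$. Since $P$ and $F$ have degree at most $1$, we have $\deg E\le\tau+1$.

Multiply this equality by $G$. By (\ref{G}), $\deg GPY_0\le\tau$. Since $\nu'<j$, we get
$$\deg GF=\deg[GF]_{\nu'}=\deg[GPY_0]_{\nu'}\le\tau .$$
Consequently $\deg GE=\deg J^jGE\le\tau$.

Next we divide $J^j$ by $g$, as in the Weierstrass division theorem. Write $g=g_-+J^\nu g_+$, where $g_-=\sum_{i<\nu}[g]_iJ^i$. Then $\deg g_-\le-\delta$, while $g_+$ has degree $0$ and an atom at $0$. So $g_+$ has an inverse of degree $0$ in $\cM$, and $J^\nu=gg_+^{-1}-g_-g_+^{-1}$. Raise this to the power $l$ and multiply by $J^{j-\nu l}$. We obtain
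$$
J^j=gw+\rho,\qquad w,\rho\in\cM,\quad \deg w\le0,\quad\deg\rho\le-l\delta\le-1-\tau .
$$
Thus $J^jE=Q(wGE)+\rho E$. Let $W$ be the $n\times n$ matrix that has $wGE$ in the rows corresponding to the columns of $Q$, and zeros elsewhere. Then $Y=Y_0-W$ has degree at most $\tau$, and $PY-F=\rho E$. This proves (\ref{Y}).

Now take $\varphi\in L^2(-1,0;\R^n)$, extended by zero, and put
$$x=\varphi+JY\varphi .$$
The function $JY\varphi$ is in $W^{1,2}_{loc}(\R)$ and vanishes for $t\ge\tau$. Since $C(s-A)=sP$,
$$C(s-A)x=sC\varphi+(PY-F)\varphi ,$$
and the right side has degree at most $0$. Hence the restriction of $x$ to $[-1,\infty)$ solves (\ref{sys}) with a control in $L^2$ that is admissible at time $1+\tau$.

Its initial state is
$$(0,\varphi)+\big((JY\varphi)(0),\ JY\varphi|_{(-1,0)}\big).$$
The map $\varphi\mapsto JY\varphi$ is bounded from $L^2(-1,0)$ to $W^{1,2}(-1,0)$, so the second term is a compact operator of $\varphi$. The sum is therefore a Fredholm operator into $M^2$. Its range is closed, has finite codimension, and lies in $\cN_{1+\tau}$. Hence $\cN_{1+\tau}$ is also closed and of finite codimension. Proposition~\ref{nec} now gives $p\le p_j$.
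\end{proof}

If $p<\infty$, then (\ref{stop}) holds for all large $j$. We have proved the following.

\begin{thm}\label{codim}
For the system (\ref{sys}) and $T\ge1$, the space $\cN_T$ has finite codimension if and only if $T\ge T_*$, and then it is closed. If $T_*<\infty$, then $T_*=1+p_j$ for every $j$ satisfying (\ref{stop}). In particular, a finite $T_*$ is an integer combination of the delays.
\end{thm}

\section{Minimum energy problem}

Let $\zeta=(y,x_0)$ and $\zeta(t)=(x(t),x(t+\cdot))$. We use the usual operator model \cite{Del}:
$$
\zeta(t)=\e^{t\cA}\zeta+\int_0^t\e^{(t-\theta)\cA}\cB u(\theta)\dd\theta,\qquad \cB u=(Bu,0).
$$
The complex eigenvectors of $\cA^*$ with eigenvalue $\bar\lambda$ correspond bijectively, through their first components, to the nonzero vectors of $\ker\Delta(\lambda)^*$; see e.g.\ \cite[Section~3]{BRS}. So (\ref{spec}) means that $\cA^*$ has no eigenvector in $\ker\cB^*$.

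\paragraph{Systems with any number of inputs.}
Assume (\ref{spec}) and $T_*<\infty$. Put $\cN=\cN_{T_*}$ and $\cZ=\cN^\perp$. By Theorem~\ref{codim}, $\cN$ is closed and $\dim\cZ<\infty$. By the open mapping theorem, each $\zeta\in\cN$ has an admissible control of norm at most $c\|\zeta\|$ at time $T_*$. A control on $(0,\varepsilon)$ extends to one admissible at time $T_*+\varepsilon$ if and only if $\zeta(\varepsilon)\in\cN$.

Null-controllability for $T>T_*$ could now be deduced from the general compactness--uniqueness theorem of \cite{Oli}. To get the energy we need the structure of $\cZ$, and this also gives a direct proof.

\begin{lem}\label{reg}
If $f\in\cZ$ and $\cB^*f=0$, then $f\in D(\cA^*)$ and $\cA^*f\in\cZ$.
\end{lem}
\begin{proof}
Write $f=(f^0,f^1)$. The fundamental matrix $X$ of (\ref{sys}) vanishes for $t<0$, and $X(t)=I+O(t)$ as $t\to+0$. Since $B^*f^0=0$ and $f^1\in L^2$,
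$$
\cB^*\e^{t\cA^*}f=B^*X(t)^*f^0+\int_{-t}^0B^*X(t+\theta)^*f^1(\theta)\dd\theta=o(\sqrt t).
$$
Let $\zeta\in\cN$, and let $u$ be admissible for $\zeta$ at time $T_*$. Then $\zeta(t)\in\cN$ for all $t$. By the Cauchy--Schwarz inequality,
$$
\langle\zeta,\e^{t\cA^*}f-f\rangle=-\int_0^t\langle u(\theta),\cB^*\e^{(t-\theta)\cA^*}f\rangle\dd\theta=o(t).
$$
So $\lim_{t\to0}t^{-1}\langle\zeta,\e^{t\cA^*}f-f\rangle$ is zero on $\cN$. On $D(\cA)$ this limit equals $\langle\cA\zeta,f\rangle$. Since $D(\cA)$ is dense, $\cN+D(\cA)=M^2$. Thus the limit exists everywhere and is a linear functional vanishing on $\cN$. It has the form $\langle\zeta,f'\rangle$ with $f'\in\cZ$, and therefore $\cA^*f=f'$.
\end{proof}

Define
$$
\cZ_0=\cZ,\qquad \cZ_{i+1}=\{f\in\cZ_i:\ \cB^*\cA^{*i}f=0\}.
$$
This makes sense: by Lemma~\ref{reg} and induction, $f\in\cZ_i$ implies $f\in D(\cA^{*i})$ and $f,\ldots,\cA^{*i}f\in\cZ$. Also $\cA^*\cZ_{i+1}\subset\cZ_i$. If $\cZ_{i+1}=\cZ_i$, this is a finite-dimensional $\cA^*$-invariant subspace of $\ker\cB^*$, so it is zero by (\ref{spec}). We denote by $\kappa$ the least integer with $\cZ_\kappa=\{0\}$. Let $\mathcal L_i$ be the Legendre polynomial of degree $i$, with $\mathcal L_i(1)=1$.

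\begin{thm}\label{main}
The system (\ref{sys}) is exactly null-controllable at some time if and only if (\ref{spec}) holds and $T_*<\infty$. It is then exactly null-controllable at every $T>T_*$ and at no $T<T_*$, and one of the following holds.
\begin{itemize}
\item[(i)] $\kappa=0$. The system is exactly null-controllable at $T_*$, and $\|\widehat u_T(\cdot\,;\zeta)\|\le c\|\zeta\|$ for all $T\ge T_*$.
\item[(ii)] $\kappa\ge1$. The system is not exactly null-controllable at $T_*$. There is a nonzero bounded operator $\Lambda:M^2\to\R^m$ such that, as $\varepsilon\to+0$,
\begin{equation}\label{profile}
\varepsilon^\kappa\,\widehat u_{T_*+\varepsilon}(\varepsilon\theta;\zeta)\to
v_0(\theta)=-\frac{(2\kappa-1)!}{(\kappa-1)!}\,\mathcal L_{\kappa-1}(1-2\theta)\,\mathbf 1_{(0,1)}(\theta)\,\Lambda\zeta
\end{equation}
in $L^2(0,\infty)$, uniformly for $\|\zeta\|\le1$. In particular,
$$
\varepsilon^{\kappa-1/2}\|\widehat u_{T_*+\varepsilon}(\cdot\,;\zeta)\|\to\frac{(2\kappa-1)!}{(\kappa-1)!\sqrt{2\kappa-1}}\,|\Lambda\zeta| .
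$$
\end{itemize}
\end{thm}
\begin{proof}
Null-controllability at time $T$ implies $T\ge T_*$ by Theorem~\ref{codim}. It also implies (\ref{spec}): if $f$ is an eigenvector of $\cA^*$ in $\ker\cB^*$, then $\langle\zeta(t),f\rangle$ is an exponential that does not depend on $u$.

Conversely, assume (\ref{spec}) and $T_*<\infty$. If $\kappa=0$, then $\cN=M^2$ and (i) holds. Let $\kappa\ge1$, so that $\cN\ne M^2$. We use a scaling argument like Seidman's for ordinary differential equations \cite{Sei}.

The spaces $U_i=\cB^*\cA^{*i}\cZ_i\subset\R^m$ satisfy $U_0\supset\ldots\supset U_{\kappa-1}\ne\{0\}$. Choose orthonormal vectors $e_\alpha$ such that $U_i={\rm Lin}\{e_1,\ldots,e_{m_i}\}$. For $\alpha\le m_i$ choose $f_{i\alpha}\in\cZ_i$ with $\cB^*\cA^{*i}f_{i\alpha}=e_\alpha$. These vectors form a basis of $\cZ$. By Taylor's formula,
$$
k^\varepsilon_{i\alpha}(\theta):=\varepsilon^{-i}\,\cB^*\e^{\varepsilon(1-\theta)\cA^*}f_{i\alpha}\to\frac{(1-\theta)^i}{i!}\,e_\alpha
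$$
uniformly on $[0,1]$. For $u(t)=\varepsilon^{-\kappa}v(t/\varepsilon)$ on $(0,\varepsilon)$, the condition $\zeta(\varepsilon)\in\cN$ is the moment problem
\begin{equation}\label{moment}
\int_0^1\langle v,k^\varepsilon_{i\alpha}\rangle\dd\theta=-\varepsilon^{\kappa-1-i}\langle\zeta,\e^{\varepsilon\cA^*}f_{i\alpha}\rangle,\qquad 0\le i<\kappa,\ \ \alpha\le m_i .
\end{equation}
The limit kernels are linearly independent. Hence (\ref{moment}) is solvable for all $\zeta$ when $\varepsilon$ is small. This proves null-controllability for every $T>T_*$.

Let $\|\zeta\|\le1$; all the estimates below are uniform in $\zeta$. Put $\Lambda\zeta=\sum_\alpha\langle\zeta,f_{\kappa-1,\alpha}\rangle e_\alpha$. The Gram matrices and the right sides of (\ref{moment}) converge. So its solution $v_\varepsilon$ of least norm converges to the solution of least norm of the limit problem. The latter is $v_0$. Indeed, $v_0$ lies in the span of the limit kernels. It has the required moments by orthogonality and by the identity $\int_0^1t^i\mathcal L_i(2t-1)\dd t=(i!)^2/(2i+1)!$.

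The control given by $v_\varepsilon$ has $L^1(0,\varepsilon)$ norm $O(\varepsilon^{1-\kappa})$. Thus $\|\zeta(\varepsilon)\|=O(\varepsilon^{1-\kappa})$, and the control has an admissible continuation of norm $O(\varepsilon^{1-\kappa})$. Hence the optimal control $\widehat u$ satisfies
$$\varepsilon^{2\kappa-1}\|\widehat u\|^2\le\|v_\varepsilon\|^2+O(\varepsilon).$$
On the other hand, $\widehat v(\theta)=\varepsilon^\kappa\widehat u(\varepsilon\theta)$ solves (\ref{moment}) on $(0,1)$, so $\widehat v-v_\varepsilon$ is orthogonal to $v_\varepsilon$ there. Therefore
$$
\varepsilon^{2\kappa-1}\|\widehat u\|^2=\|v_\varepsilon\|^2+\|\widehat v-v_\varepsilon\|^2_{L^2(0,1)}+\|\widehat v\|^2_{L^2(1,\infty)} .
$$
The last two terms are $O(\varepsilon)$, and (\ref{profile}) follows.
\end{proof}

\paragraph{Systems with one input.}
Let $m=1$ and $B=b$. Put
$$
V=\adj(s-A)\,b,\qquad D=\det(s-A),\qquad \beta=\deg V\in[0,n-1].
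$$
For point-wise delays, $\beta$ is the largest delay that occurs in $(\adj\Delta(\lambda))b$.

\begin{thm}\label{single}
Let $m=1$, let (\ref{spec}) hold, and let $T_*<\infty$. Then $T_*\ge1+\beta$. If $T_*=1+\beta$, then $\kappa=n$. If $T_*>1+\beta$, then $\kappa=0$.
\end{thm}
\begin{proof}
We claim that the trajectories which start from the zero state and vanish for $t\ge\tau$ are exactly
\begin{equation}\label{loops}
x=Vq,\quad u=Dq,\qquad q\in W^{n,2}(\R),\quad\supp q\subset[0,\tau-\beta],
\end{equation}
where $q=0$ if $\tau\le\beta$. Since $(s-A)V=bD$, each pair (\ref{loops}) is such a trajectory.

Conversely, the Laplace transforms of such a trajectory satisfy $\widetilde D\widetilde x=\widetilde V\widetilde u$. The entries of $(\widetilde V,\widetilde D)$ are the maximal minors of $(\Delta,b)$ up to sign. They have no common zero by (\ref{spec}). So $\widetilde q=\widetilde u/\widetilde D$ is entire, and as a quotient of functions of exponential type it has exponential type \cite{Lev}. For large $\Re\lambda$ we have $|\widetilde D(\lambda)|\asymp|\lambda|^n$. By the Paley--Wiener theorem, $\widetilde q$ is the transform of a compactly supported $q\in W^{n,2}(\R)$. The same estimate shows that $\inf\supp D=0$. By Titchmarsh's theorem, the endpoints of the supports add under convolution of compactly supported distributions \cite[Theorem~4.3.3]{Hor}. So $u=Dq$ gives $\supp q\subset[0,\infty)$, and $x=Vq$ gives $\deg q\le\tau-\beta$. This proves the claim.

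For small $\varepsilon$, consider the space of controls in $L^2(0,\varepsilon)$ that take the zero state into $\cN$ at time $\varepsilon$. By (\ref{moment}) its codimension is $\dim\cZ$. This equals $\kappa$, since all $m_i=1$. By (\ref{loops}), the space consists of the restrictions of $Dq$ with $\supp q\subset[0,\varepsilon+p-\beta]$.

The map $q\mapsto Dq$ is a small perturbation of $q\mapsto q^{(n)}$ on the space
$$\{q\in W^{n,2}(0,\varepsilon):\ q(0)=\ldots=q^{(n-1)}(0)=0\}.$$
So it maps this space isomorphically onto $L^2(0,\varepsilon)$. The support condition does not restrict $q|_{(0,\varepsilon)}$ if $p>\beta$. It imposes $n$ independent conditions at the point $\varepsilon$ if $p=\beta$. It would impose infinitely many conditions if $p<\beta$, which is impossible.
\end{proof}

\begin{rem}
Consider the system $\dot x(t)=A_1x(t-1)+bu(t)$ of \cite{Bar}, with $(A_1,b)$ controllable. Here $\beta=n-1$. The substitution $\xi_i=z^i\eta_i$ turns (\ref{disc}) into a real system that can be brought to zero in $n$ steps, so $p\le n-1$. Hence $T_*=n$, and the worst-case energy has the exact order $\varepsilon^{1/2-n}$. In contrast, a null-controllable single-input system with $T_*>n$ is always null-controllable at $T_*$ itself.
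\end{rem}

\section{The range of the critical time}

\paragraph{Point-wise delays.}
Let $K=0$ and $H=H_0$. Then (\ref{disc}) is $\xi_{i+1}=H\xi_i+Bu_i$, and $R$ in (\ref{closed}) is its Kalman matrix.

\begin{thm}\label{bound}
If $K=0$ and (\ref{spec}) holds, then $\rank R=n$ over $\F$, and
$$T_*\le\frac{(n-m+1)(n-m+2)}2 .$$
\end{thm}
\begin{proof}
The first assertion is classical, cf.\ \cite{ST}; we recall the argument. The group generated by the delays is free abelian, so its group algebra $\mathcal R\subset\F$ is a unique factorization domain. Suppose that $\rank R<n$. Over the fraction field of $\mathcal R$, the uncontrollable part of $(H,B)$ then has a monic characteristic polynomial $h(\lambda)$ of positive degree. It divides every maximal minor of $(\lambda I-H,B)$, including $\det(\lambda I-H)$. By Gauss's lemma $h\in\mathcal R[\lambda]$, and the divisibility holds in $\mathcal R[\lambda]$.

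Substitute $z^r=\e^{-\lambda r}$. Then $h$ becomes an entire function of exponential type, which has no zeros by (\ref{spec}). By Hadamard's theorem it equals $c\e^{a\lambda}$. This is impossible, because $h$ contains a positive power of $\lambda$ and the functions $\lambda^i\e^{a\lambda}$ are linearly independent.

For the bound we may assume $d\ge1$. After a constant change of coordinates, (\ref{disc}) becomes
$$\xi'_{i+1}=H'\xi'_i+H''\xi''_i,$$
where $\xi_i'\in\F^d$, and $\xi_i''\in\F^m$ is arbitrary for $i\ge1$. The pair $(H',H'')$ is controllable. Let $h_1,\ldots,h_m$ be the columns of $H''$. Selecting independent columns of $(H'',H'H'',\ldots)$ from left to right, we get a basis
$$H'^{\,i}h_l,\quad 0\le i<k_l,\qquad k_1+\ldots+k_m=d .$$
We have $\deg H'^{\,i}h_l\le i+1$, and these bounds add up to a number $\omega\le d(d+1)/2$. The determinant of the basis is a nonzero finite sum of nonnegative powers of $z$, so its degree is at least $0$.

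Let $\deg\xi_0\le0$. Then
$$
\xi'_{d+1}=H'^{\,d}\xi'_1+\sum_{i=0}^{d-1}H'^{\,i}H''\xi''_{d-i},\qquad \deg H'^{\,d}\xi_1'\le d+1 .
$$
By Cramer's rule we can achieve $\xi'_{d+1}=0$ with $\deg\xi''_{d-i}\le\omega-(i+1)+(d+1)$. Induction gives $\deg\xi_i\le\omega+i$ for $i\le d$. We put $\xi_i=0$ for $i>d$. By (A), $T_*\le1+\omega+d\le(d+1)(d+2)/2$.
\end{proof}

\begin{rem}
For $K=0$ the expansions of $g$ and $GF$ in $J$ are polynomials of degrees at most $d$ and $d-1$. So in (\ref{stop}) we may take $\nu\le d$ and $\nu'<d$. For $\delta$ we may take the least positive difference between two sums of $d$ delays, repetitions allowed. Hence, for $d\ge1$ and under (\ref{spec}), the single index $j=d\lceil(d+1)(d+2)/(2\delta)\rceil$ gives $T_*=1+p_j$.
\end{rem}

\begin{prop}\label{formula}
If $K=0$, $\det A_N\ne0$ and $\rank R=n$, then $T_*$ is given by (\ref{closed}).
\end{prop}
\begin{proof}
Here $\deg H=1$ and $\deg H^{-1}=-1$. Let $\Theta$ be the least number such that every $\xi_0$ of degree at most $0$ can be written as
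\begin{equation}\label{repr}
\xi_0=-\sum_{i=0}^{n-1}H^{-1-i}Bu_i,\qquad\deg u_i\le\Theta .
\end{equation}
Clearly $\Theta\ge1$. The matrix $H^n$ maps $\{\deg\xi\le0\}$ onto $\{\deg\xi\le n\}$. So Lemma~\ref{cramer}, applied to $R$ and the coordinate vectors, gives $\Theta=n+\mu_{n-1}(R)-\mu_n(R)$.

The controls from (\ref{repr}), followed by zeros, give $\xi_i=-\sum_{l\ge i}H^{i-1-l}Bu_l$. Hence $p\le\Theta-1$.

Conversely, for any $j$ take a trajectory with $\deg\xi_i\le p$ for $i\le j$. Then $\deg u_i\le p+1$ for $i<j$, and
$$\xi_0=-\sum_{i<j}H^{-1-i}Bu_i+H^{-j}\xi_j .$$
The characteristic polynomial of $H^{-1}$ has coefficients of degree at most $0$. By the Cayley--Hamilton theorem, the sum takes the form (\ref{repr}) with controls of degree at most $p+1$. The last term takes this form with controls of degree at most $\Theta+p-j$. For large $j$ we get $\Theta\le p+1$.
\end{proof}

For (\ref{two}) we may add $x_1(t-1)$ to the first equation, since this does not change $CH$. Then $\mu_1(R)=1$ and $\mu_2(R)=r$, so $T_*=3-r$. A longer delay in the coupling thus gives a shorter control time. For (\ref{six}),
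$$
R=\begin{pmatrix}1&z&z^2\\0&1&2z\\0&z&2z^2+1\end{pmatrix},\qquad\det R=1,\qquad\mu_2(R)=3 .
$$
So (\ref{spec}) holds and $T_*=6$. This time is attained by Theorem~\ref{single}.

\paragraph{One delay term.}
We now show that Theorem~\ref{bound} is sharp.

\begin{thm}\label{sharp}
For $1\le m\le n$, the critical times of the spectrally controllable systems
$$\dot x(t)=A_0x(t)+A_1x(t-1)+Bu(t),\qquad x(t)\in\R^n,\quad\rank B=m,$$
are exactly the integers from $1$ to $(n-m+1)(n-m+2)/2$.
\end{thm}
\begin{proof}
No other values occur, by Theorems~\ref{codim} and~\ref{bound}. Adding independent equations $\dot x_i=u_i$ changes neither $d$ nor $p$, and it preserves (\ref{spec}). So we may assume $m=1$, $B=b=(1,0,\ldots,0)^\top$ and $n\ge2$.

The chain $\dot x_1=u$, $\dot x_{i+1}(t)=x_i(t-h_i)$ with $h_i\in\{0,1\}$ satisfies (\ref{spec}). Put $h=\sum h_i$. With zero controls all $\xi_i$ have degree at most $h+\deg\xi_0$. For any controls, the last coordinate of $\xi_{n-1}$ is $z^h$ times the first coordinate of $\xi_0$. So $T_*=1+h$, which gives the values $1,\ldots,n$.

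Let $\omega=n(n-1)/2$ and $1\le l\le\omega$. We construct a system with $T_*=n+l$ from the linear relations among the generators of an ideal of points in the plane, as in the Hilbert--Burch theorem.

Take the node $0$ with multiplicity $l$ and the simple nodes $-1,\ldots,-(\omega-l)$. Let $\mathcal I$ be the ideal of real polynomials $f(w,\lambda)$ such that $f(w,\e^w)$ vanishes at the nodes, with multiplicity. The polynomials of total degree at most $n-2$ form a space of dimension $\omega$. If $f\ne0$ is one of them, then $f(w,\e^w)$ has at most $\omega-1$ real zeros, counted with multiplicity \cite[Part~V, Problem~75]{PS}. So the $\omega$ conditions are independent on this space, and $\mathcal I$ contains no nonzero polynomial of degree at most $n-2$.

It follows that the elements of $\mathcal I$ of degree at most $n-1$ have a basis
$$f_i=w^{i-1}\lambda^{n-i}+\mbox{terms of lower total degree},\quad i=\overline{1,n}.$$
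The leading terms of $\lambda f_i$ and $wf_{i-1}$ agree. Hence there are real $a_{ik}$ with
\begin{equation}\label{syz}
\lambda f_i=wf_{i-1}+\sum_{k=1}^na_{ik}f_k,\quad i=\overline{2,n}.
\end{equation}
The $n-1$ rows of $(a_{ik})$ are linearly independent. Indeed, a linear relation with coefficients $c_i$ gives $\lambda\sum c_if_i=w\sum c_if_{i-1}$. Then $\sum c_if_{i-1}=\lambda g$ with $g$ of degree at most $n-2$. Since $\e^w\ne0$, we have $g\in\mathcal I$. So $g=0$ and all $c_i=0$.

Add a first row to $(a_{ik})$ to get an invertible matrix $A_1$. Let $A_0$ have ones just below the diagonal and zeros elsewhere. Write
$${\rm col}(f_1,\ldots,f_n)=\sum_{i=0}^{n-1}\phi_i(w)\lambda^{n-1-i},\qquad\Phi=(\phi_0,\ldots,\phi_{n-1}).$$
Then $\phi_0=b$, and by (\ref{syz}) each $\phi_{i+1}-(A_1+wA_0)\phi_i$ is a multiple of $b$. So $\Phi(w)$ is the Kalman matrix of $(A_1+wA_0,b)$ times a unit triangular matrix.

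The Kalman matrix of $(A_0,b)$ is the identity, so $\det\Phi$ is monic of degree $\omega$. The vector $\Phi(w)\,{\rm col}(\e^{(n-1)w},\ldots,1)$ vanishes at the nodes. Multiplying it by $\adj\Phi$, we see that $\det\Phi$ vanishes there too, with multiplicity. Thus
$$\det\Phi(w)=w^l\prod_{k=1}^{\omega-l}(w+k).$$
At each node $w_0$ the rank of $\Phi$ is $n-1$. Indeed, its left null vectors correspond to the polynomials $(w-w_0)g\in\mathcal I$ with $g$ of degree at most $n-2$, and such $g$ are defined by $\omega-1$ independent conditions.

For $H=A_0+zA_1=z(A_1+z^{-1}A_0)$ we obtain
$$\det R=z^\omega\det\Phi(1/z)=\prod_{k=1}^{\omega-l}(1+kz),\qquad\mu_n(R)=\omega-l .$$
Since $\rank\Phi(0)=n-1$, the vectors $b,\ldots,A_1^{n-2}b$ are independent. So are $A_1b,\ldots,A_1^{n-1}b$, which are the leading coefficients of the last $n-1$ columns of $R$. Hence $\mu_{n-1}(R)=\omega$, and Proposition~\ref{formula} gives $T_*=n+l$.

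Finally, suppose that (\ref{spec}) fails at some $\lambda$. Then $z_0=\e^{-\lambda}$ is a root of $\det R$, so $z_0<0$. The number $\lambda$ is an uncontrollable eigenvalue of the real pair $(A_0+z_0A_1,b)$. The Kalman matrix of this pair has rank $n-1$, so its only uncontrollable eigenvalue is real. This contradicts $\e^{-\lambda}<0$.
\end{proof}

\paragraph{Distributed delay.}
For a real entire function $a$, consider
\begin{equation}\label{exd}
\dot x_1(t)=u(t),\qquad\dot x_2(t)=x_2(t-1)+x_1(t)+\int_0^1a(\theta)x_1(t-\theta)\dd\theta .
\end{equation}
Put $\sigma_0=1-a(1)$ and $\sigma_i=a^{(i-1)}(0)-a^{(i)}(1)$ for $i\ge1$. Let $q$ be the first index with $\sigma_q\ne0$, and let $q=\infty$ if there is none.

\begin{prop}\label{distr}
For (\ref{exd}) we have $T_*=3+q$. Each value $q=0,1,\ldots,\infty$ occurs for a spectrally controllable system. In particular, the condition $T_*<\infty$ in Theorem~\ref{main} cannot be omitted.
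\end{prop}
\begin{proof}
Write $\xi_i=(\alpha_i,\eta_i)$. In (\ref{disc}) the $\alpha_i$ with $i\ge1$ are arbitrary, and
$$\eta_{i+1}=z\eta_i+\sum_{l\le i}c_{i-l}\alpha_l,\qquad c_0=1,\quad c_i=a^{(i-1)}(0)-za^{(i-1)}(1).$$
The element $\sigma=\sum c_iz^{-i}=\sum\sigma_iz^{-i}$ of $\F$ has degree $-q$. Solving the recursion gives
$z^{-j}\eta_j=\eta_0+\sum_{l<j}z^{-l-1}\alpha_l\sum_{i<j-l}c_iz^{-i}$. Since $\deg c_i\le1$, it follows that
$$
\deg(\eta_j-z^jS_j)\le\max_{l<j}\deg\alpha_l,\qquad S_j=\eta_0+\sigma\sum_{l<j}z^{-l-1}\alpha_l .
$$
If $q<\infty$, take $\alpha_1=-z^2\eta_0/\sigma-z\alpha_0$ and $\alpha_l=0$ for $l\ge2$. Then $S_j=0$ for $j\ge2$, so $p\le2+q$. Conversely, let $p<\infty$. Take $\xi_0=(0,1)$, $j>p$ and a trajectory from (A). Then $\deg S_j\le p-j<0$, which forces $\deg\sigma+p-2\ge0$. Thus $p=2+q$.

Let $\lambda_k$ be the roots of $\lambda=\e^{-\lambda}$. Condition (\ref{spec}) means that
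$$\Psi(\lambda)=1+\int_0^1a(\theta)\e^{-\lambda\theta}\dd\theta$$
is nonzero at every $\lambda_k$. For finite $q$, take a polynomial with the required derivatives at $0$ and $1$, and add $c\,\e^{\gamma\theta}\theta^{q+1}(1-\theta)^{q+1}$. This does not change $q$. Choosing first $\gamma$ and then $c$ outside countable subsets of $\R$, we get $\Psi(\lambda_k)\ne0$ for all $k$.

For $q=\infty$, take $a(\theta)=\sum_ka_k\e^{\lambda_k(\theta-1)}$, where $a_k$ is proportional to $\e^{-|\lambda_k|^2}$ and $\sum a_k=1$. Then all $\sigma_i$ vanish, and
$$\Psi(\lambda)=\sum_ka_k\frac{\lambda-\e^{-\lambda}}{\lambda-\lambda_k},\qquad\Psi(\lambda_k)=a_k(1+\lambda_k)\ne0 .$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bar} P. Barkhayev, Minimum energy exact null-controllability problem for linear time-delay equations, arXiv:2004.10149 (2020).

\bibitem{BRS} P. Barkhayev, R. Rabah, G. Sklyar, Conditions of exact null controllability and the problem of complete stabilizability for time-delay systems, arXiv:1912.00878 (2019).

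\bibitem{CFMS} Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti, Hautus--Yamamoto criteria for approximate and exact controllability of linear difference delay equations, arXiv:2210.13590 (2022).

\bibitem{Col} F. Colonius, On approximate and exact null controllability of delay systems, \emph{Systems Control Lett.} 5 (1984), 209--211.

\bibitem{Del} M. C. Delfour, The largest class of hereditary systems defining a $C_0$ semigroup on the product space, \emph{Canad. J. Math.} 32 (1980), 969--978.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{JL} M. Q. Jacobs, C. E. Langenhop, Criteria for function space controllability of linear neutral systems, \emph{SIAM J. Control Optim.} 14 (1976), 1009--1048.

\bibitem{Kam} E. W. Kamen, On an algebraic theory of systems defined by convolution operators, \emph{Math. Systems Theory} 9 (1975), 57--74.

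\bibitem{Lev} B. Ya. Levin, \emph{Lectures on Entire Functions}, Amer. Math. Soc., 1996.

\bibitem{Mar} V. M. Marchenko, On the controllability of zero function of time lag systems, \emph{Problems Control Inform. Theory} 8 (1979), 421--432.

\bibitem{OP} A. W. Olbrot, L. Pandolfi, Null controllability of a class of functional differential systems, \emph{Internat. J. Control} 47 (1988), 193--208.

\bibitem{Oli} G. Olive, Compactness-uniqueness method for null controllability, arXiv:2611.14790 (2026).

\bibitem{PS} G. P\'olya, G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{RS} R. Rabah, G. M. Sklyar, The analysis of exact controllability of neutral-type systems by the moment problem approach, \emph{SIAM J. Control Optim.} 46 (2007), 2148--2181.

\bibitem{RSB} R. Rabah, G. M. Sklyar, P. Yu. Barkhayev, On exact controllability of neutral type time-delay systems, arXiv:1511.03708 (2015).

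\bibitem{Sal} D. Salamon, On controllability and observability of time delay systems, \emph{IEEE Trans. Automat. Control} 29 (1984), 432--439.

\bibitem{Sei} T. I. Seidman, How violent are fast controls?, \emph{Math. Control Signals Systems} 1 (1988), 89--95.

\bibitem{Sil} L. M. Silverman, Inversion of multivariable linear systems, \emph{IEEE Trans. Automat. Control} 14 (1969), 270--276.

\bibitem{ST} M. W. Spong, T. J. Tarn, On the spectral controllability of delay-differential equations, \emph{IEEE Trans. Automat. Control} 26 (1981), 527--528.

\end{thebibliography}

\end{document}
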